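# The Reaction Delay Margin of Coarse-Grained Traffic Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coarse-grained guidance, one driver on a ring road receives a new instruction every $\Delta$ seconds and follows it after an unpredictable reaction delay. This article asks how much delay the best policy can tolerate, and whether it matters if the instruction is an acceleration or a velocity. We consider the linearized ring of $n$ vehicles, delays shorter than $\Delta$, and all causal policies. Acceleration guidance tolerates every such delay. Under velocity guidance with string unstable drivers, the tolerable delay is exponentially small in $n$. If the drivers amplify frequencies up to $\omega_c$, we obtain the exact exponent for $\Delta<\pi/\omega_c$, and the exact asymptotics, including the constant, for $\Delta\le\pi/(2\omega_c)$. These results follow from a dimension-free estimate for stabilizable single-input plants whose unstable poles satisfy $|\lambda|\Delta\le\theta<\pi$. For fixed $\theta<\pi/2$, the margin is asymptotic to $2\Delta e^{-H\Delta}/\log(H\Delta)$ as $H\Delta\to\infty$, where $H$ is the sum of the unstable poles. A static linear policy attains this asymptotic margin.

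## I. INTRODUCTION

Stop-and-go waves waste time and fuel, and a single well-controlled vehicle can damp them [1]. Advising a human driver is an inexpensive way to obtain such a vehicle. People cannot follow rapidly changing advice, however, and they do not act on it at a predictable moment.

Li, Dong and Wu [2] model both limitations. Each instruction is held for $\Delta$ seconds and takes effect after a variable delay of at most $\Sigma$. For a given gain, they obtain a sufficient condition in which $\Delta$ and $\Sigma$ trade off linearly. They also formulate two kinds of instruction, accelerations and velocities, and observe that their certificates apply to either.

Such certificates cannot tell whether a failure is due to the gain or to the form of the guidance. This article therefore determines how large $\Sigma$ can be when the policy is arbitrary. The two kinds of instruction turn out to behave very differently. A driver who follows an acceleration cuts the feedback loop around the ring. A driver who follows a velocity still responds to the vehicle ahead, so the loop stays closed and can have many unstable modes. Each mistimed instruction then calls for corrections, which are mistimed in turn.

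Our contributions are:

- We determine the delay margin, up to a factor depending only on $\theta$, for every stabilizable single-input plant whose unstable poles satisfy $|\lambda|\Delta\le\theta<\pi$ (Proposition 1). The impossibility part covers nonlinear and time-varying policies with unlimited memory.
- For $\theta<\pi/2$ and large $H\Delta$, we obtain a closed form with a vanishing relative error (Corollary 1). To our knowledge, this is the first asymptotically exact margin for time-varying delays that holds for plants of arbitrary order and all causal policies.
- We separate acceleration from velocity guidance on the linearized ring. For $\Delta<\pi/\omega_c$, we express the decay rate of the velocity margin through the frequency response of one driver (Propositions 2 and 3).

## II. RELATED WORK

### A. Ring-road stabilization and driver guidance

Cui et al. [3] and Zheng et al. [4] establish stabilizability of the linearized ring by one continuously controlled vehicle. Sridhar and Wu [5] introduce piecewise-constant guidance, and Cho et al. [6] study both kinds of instruction with reinforcement learning. Our guidance and delay models are those of [2].

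### B. Delay margins and sampled-data systems

Small-gain and matrix-inequality conditions for time-varying delays are well developed [7]–[9]. They certify particular controllers or controller classes. For an unknown *constant* delay, unstable poles limit the margin of linear time-invariant controllers [10], whereas time-varying controllers can achieve any margin [11].

The closest work we know is by Wakaiki, Okano and Hespanha [12], who treat constant clock offsets with linear time-invariant controllers. They find the exact tolerance for first-order plants, which decreases exponentially with the sampling period, and a sufficient condition for higher orders. Here the timing error varies, the policy is unrestricted, and both bounds are uniform in the order.

### C. Multiplicative uncertainty

The uncertainty threshold principle [13] states that a sufficiently uncertain plant cannot be stabilized in mean square. For uncertainty in the *gain* of a single input, the quadratic and mean-square thresholds are set by the product of the unstable discrete-time poles, here $e^{H\Delta}$ [14]–[16].

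We borrow two ideas from this literature: using minimum control energy as a Lyapunov function, and averaging over the uncertainty. A timing error also changes the *direction* of the input. Our main technical step is to estimate the resulting interpolation problem in the $H^2$ and $H^\infty$ norms simultaneously.

## III. PRELIMINARIES

Consider $n\ge2$ vehicles on a ring, with spacing and velocity errors $\tilde s_j,\tilde v_j$. Vehicles $2,\dots,n$ follow the linearized Optimal Velocity Model,

$$\dot{\tilde s}_j=\tilde v_{j-1}-\tilde v_j,\qquad \dot{\tilde v}_j=a_1\tilde s_j-a_2\tilde v_j+a_3\tilde v_{j-1},$$

where $a_1>0$, $a_2=\alpha+\beta$, $a_3=\beta$ and $\alpha,\beta>0$. Since $\sum_j\tilde s_j=0$, we omit $\tilde s_1$ from the state. Velocities propagate through

$$G(s)=\frac{a_3s+a_1}{s^2+a_2s+a_1}.$$

With $\Omega=2a_1-a_2^2+a_3^2$ and $\varrho=\operatorname{Re}s$, direct expansion gives

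$$|s^2+a_2s+a_1|^2-|a_3s+a_1|^2=|s|^2(|s|^2-\Omega)+4a_1\varrho^2+2\varrho(a_2|s|^2+a_1\alpha). \tag{1}$$

The drivers are *string unstable* if $\Omega>0$. In that case we put $\omega_c=\sqrt\Omega$, and $|G(i\omega)|>1$ exactly when $0<|\omega|<\omega_c$.

We call an eigenvalue *unstable* if its real part is nonnegative, and count eigenvalues with multiplicity. Function norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to the unit circle with normalized measure, and $H^2$ is the Hardy space of the disc.

## IV. GUIDANCE AND REACTION DELAY MODELING

The guided vehicle obeys one of the two laws of [2]:

$$\dot{\tilde v}_1=u\quad\text{(acceleration guidance)},$$

$$\dot{\tilde v}_1=\alpha(u-\tilde v_1)+\beta(\tilde v_n-\tilde v_1)\quad\text{(velocity guidance)}.$$

Either law gives a real system $\dot x=Ax+Bu$ with scalar input and $B\ne0$. Instruction $u_k$ is issued at time $k\Delta$. It replaces $u_{k-1}$ at time $k\Delta+\sigma_k$, where $\sigma_k\in[0,\Sigma]$ and $\Sigma<\Delta$.

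**Definition 1.** A *policy* is any rule that determines $u_k$ from the trajectory up to time $k\Delta$, the earlier instructions and the earlier delays. It *tolerates* $\Sigma$ if $x(t)\to0$ for every initial pair $(x(0),u_{-1})$ and every delay sequence in $[0,\Sigma]$. The *delay margin* $\Sigma^*(\Delta)$ is the supremum of the $\Sigma<\Delta$ tolerated by some policy, or zero if there is none.

Each instruction acts for at least $\Delta-\Sigma$ seconds, so $x(t)\to0$ implies $u_k\to0$. Put $w_k=(x(k\Delta),u_{k-1})$ and $c_k=u_k-u_{k-1}$. Then

$$w_{k+1}=e^{\bar A\Delta}\big(w_k+e^{-\bar A\sigma_k}\bar Bc_k\big),\qquad \bar A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad \bar B=\begin{bmatrix}0\\1\end{bmatrix}. \tag{2}$$

The spectrum of $\bar A$ is that of $A$ with an additional zero. By the Hautus test, $(\bar A,\bar B)$ is stabilizable whenever $(A,B)$ is.

## V. DELAY MARGIN ANALYSIS

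This section treats an arbitrary stabilizable single-input pair $(A,B)$ with $B\neq0$.

**Assumption 1.** The unstable eigenvalues $\lambda_j$ of $A$ satisfy $|\lambda_j|\Delta\le\theta$ for some $\theta<\pi$.

Put $z_j=e^{-\lambda_j\Delta}$ and $H=\sum_j\operatorname{Re}\lambda_j$, and define

$$\varphi(t)=\prod_j\frac{|1+tz_j|}{|t+z_j|},\qquad I=\int_0^1\varphi(t)\,dt,\qquad J=\int_0^\infty\frac{\varphi(0)-\varphi(t)}{t(1+t)}\,dt. \tag{3}$$

We also write $D=\varphi(0)=e^{H\Delta}$, $\chi=\log D$ and $M=\max_{t\ge0}\varphi(t)$. Since $|1+tz|^2-|t+z|^2=(1-t^2)(1-|z|^2)$, we have $\varphi\ge1$ on $[0,1]$ and $\varphi\le1$ on $[1,\infty)$. Eigenvalues on the imaginary axis do not affect $\varphi$. In this section, $C$ and $c$ are positive constants depending only on $\theta$.

### A. An interpolation estimate

Take any conjugation-closed list $z_j=e^{-\mu_j}$, $1\le j\le N$, with $\operatorname{Re}\mu_j>0$ and $|\mu_j|\le\theta$, and form the quantities above from it. Let

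$$d(z)=\prod_j(1-\bar z_jz),\qquad b(z)=\frac{\prod_j(z_j-z)}{d(z)},\qquad \mathcal K=\{v/d:\ v\in\mathbb R[z],\ \deg v<N\}.$$

Then $|b|=1$ on the unit circle and $b(-t)=1/\varphi(t)$. Moreover, $\mathcal K\perp bH^2$. Indeed, on the circle $\overline{(v/d)}\,b=\pm z^Nv(1/z)/d(z)$, which is analytic in the disc and vanishes at $0$.

**Lemma 1.** *On a neighborhood of $[-1,0]$ depending only on $\theta$, we have $|b'/b|\le C\chi$. Also,*

$$M\le C(1+\chi)I,\qquad \sqrt D\le CI. \tag{4}$$

*There are functions $F$ and $f_\tau$, $|\tau|\le1/2$, in $z\mathcal K$ with the following properties. The function $f_\tau$ agrees with the principal branch of $z^\tau-1$ at the zeros of $b$, with multiplicity, and*

$$\max\{|J|-CI,\ I-4\}\le\|F\|_2\le\|F\|_\infty\le|J|+CI, \tag{5}$$

$$\|f_\tau-\tau F\|_\infty\le C\tau^2I^{3/2}. \tag{6}$$

*For finite real sequences $c_k$ and $\tau_k$ with $|\tau_k|\le\tau\le1/2$,*

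$$\Big\|\sum_kc_kz^kf_{\tau_k}\Big\|_2\le\big(\tau\|F\|_\infty+C\tau^2I^{3/2}\big)\Big(\sum_kc_k^2\Big)^{1/2}. \tag{7}$$

*Proof.* See Appendix A. ∎

### B. A two-sided bound

**Proposition 1.** *Under Assumption 1,*

$$\max\Big\{|J|-CI,\ \frac IC\Big\}\le\frac{2\Delta}{\Sigma^*(\Delta)}\le|J|+CI. \tag{8}$$

*Every $\Sigma<2\Delta/(|J|+CI)$ is tolerated, with exponential convergence, by a policy $u_k=K_1x(k\Delta)+K_2u_{k-1}$. Without Assumption 1, the left inequality still holds if $I$ and $J$ are formed from the unstable eigenvalues that satisfy $|\lambda|\Delta\le\theta$.*

*Proof.* Put $\tau=\Sigma/(2\Delta)$ and $\tau_k=(\sigma_k-\Sigma/2)/\Delta\in[-\tau,\tau]$.

*Step 1: coordinates.* Let $(A_+,B_+)$ and $w_k^+$ be the spectral component of (2) for a conjugation-closed set of unstable eigenvalues with $|\lambda|\Delta\le\theta$. Choose a small $\varepsilon\ge0$ such that $Z=e^{-(A_++\varepsilon)\Delta}$ has its spectrum in the open unit disc. Form $b$ and $\mathcal K$ from that spectrum. With $\xi_k=e^{\varepsilon k\Delta}e^{A_+\Sigma/2}w_k^+$ and $\tilde c_k=e^{\varepsilon k\Delta}c_k$, equation (2) becomes

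$$Z\xi_{k+1}=\xi_k+e^{-A_+\Delta\tau_k}B_+\tilde c_k. \tag{9}$$

The pair $(A_+,B_+)$ is controllable. Because $\theta<\pi$, the matrix $-(A_++\varepsilon)\Delta$ is the principal logarithm of $Z$, and hence a polynomial in $Z$. Thus $(Z,B_+)$ is controllable too.

It follows that $p\mapsto p(Z)B_+$ is a bijection from $\mathcal K$ onto the state space. It also follows that a function analytic on the closed disc annihilates $Z$ exactly when it lies in $bH^2$. We write $\xi_k=-p_k(Z)B_+$ with $p_k\in\mathcal K$.

*Step 2: a stabilizing policy.* Use all unstable eigenvalues of $\bar A$, with $\varepsilon>0$ so small that Lemma 1 applies with $(\theta+\pi)/2$ in place of $\theta$. Choose

$$\tilde c_k=p_k(0).$$

The factor $e^{\varepsilon k\Delta}$ cancels, so $c_k$ is a fixed linear function of $w_k$.

The function $\tilde f_{\tau_k}=e^{\varepsilon\Delta\tau_k}f_{\tau_k}+(e^{\varepsilon\Delta\tau_k}-1)(1-Db)$ belongs to $z\mathcal K$, and $(1+\tilde f_{\tau_k})(Z)=e^{-A_+\Delta\tau_k}$. Since $p_k-p_k(0)\in z\mathcal K$ as well, (9) gives

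$$zp_{k+1}=p_k-\tilde c_k-\tilde c_k\tilde f_{\tau_k}.$$

Multiplying by $z^k$ and summing,

$$z^Tp_T+\sum_{k<T}\tilde c_kz^k=p_0-\sum_{k<T}\tilde c_kz^k\tilde f_{\tau_k}.$$

The left side has norm $R_T=(\|p_T\|_2^2+\sum_{k<T}\tilde c_k^2)^{1/2}$. By (5) and (7), $R_T\le\|p_0\|_2+\rho R_T$, where

$$\rho=e^{\varepsilon\Delta}\big(\tau(|J|+CI)+C\tau^2I^{3/2}\big)+(e^{\varepsilon\Delta}-1)(1+D).$$

Here $D,I,J$ are formed from the shifted eigenvalues. They converge to their values in (3) as $\varepsilon\to0$.

If $1/\tau>|J|+(C+\sqrt C+2)I$, then $\tau<1/2$, and $\rho<1$ for small $\varepsilon$. In that case $R_T$ is bounded, so $w_k^+$ and $c_k$ decay exponentially. The stable component of (2) and the intersample states then decay exponentially as well. This proves the right inequality and the claim about linear policies.

*Step 3: a destabilizing delay sequence.* Use the eigenvalues with positive real part and $|\lambda|\Delta\le\theta$, and take $\varepsilon=0$. If there are none, then $I=1$, $J=0$, and the left inequality is trivial.

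Let $f^e=(f_\tau+f_{-\tau})/2$ and $f^o=(f_\tau-f_{-\tau})/2$. The matrix $Y=(1+f^e)(Z)=\cosh(A_+\Delta\tau)$ is invertible, since no eigenvalue of $A_+$ is imaginary. By Step 1, there is $g\in z\mathcal K$ with $g(Z)=Y^{-1}f^o(Z)$.

In this step, represent the state as $\xi_k=-p_k(Z)YB_+$ with $p_k\in\mathcal K$. For any $c_k$, the two extreme delays $\tau_k=\pm\tau$ give

$$zp_{k+1}=m_k\mp c_kg,\qquad m_k=p_k-c_k+D\big(c_k-p_k(0)\big)b\ \in z\mathcal K.$$

Since $m_k\perp1$ and $b\perp\mathcal K$, we have $\|m_k\|_2^2+c_k^2\ge\|p_k\|_2^2$. By the parallelogram law, one of the two delays therefore yields

$$\|p_{k+1}\|_2^2\ge\|p_k\|_2^2+(\|g\|_2^2-1)c_k^2.$$

If $\|g\|_2\ge1$, choosing that delay at every step prevents convergence from any $p_0\ne0$, whatever the policy. Hence $\|g\|_2<1$ whenever $\Sigma$ is tolerated.

The function $(1+f^e)g-f^o$ annihilates $Z$ and vanishes at $0$. It lies in $zbH^2$, so it is orthogonal to $f^o\in z\mathcal K$. Consequently $\|f^o\|_2\le(1+\|f^e\|_\infty)\|g\|_2$. With (6), every tolerated $\Sigma$ satisfies

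$$\tau\|F\|_2\le1+2C\tau^2I^{3/2}.$$

Let $S=2\Delta/\Sigma^*$, which we may assume finite. Taking $1/\tau=S+I^{3/4}$ gives

$$S\ge\|F\|_2-(1+2C)I^{3/4}.$$

The left inequality of (8) follows from (5) and $S\ge2$, after enlarging $C$. ∎

The two sides of (8) are always within a constant factor of each other. When $I$ is small relative to $|J|$, they agree to first order.

### C. A closed form

**Corollary 1.** *Suppose Assumption 1 holds with $\theta<\pi/2$, and let $\kappa=\sum_j2\sinh(\lambda_j\Delta)$. Then $cH\Delta\le\kappa\le CH\Delta$. If $\kappa\ge1$,*

$$\Sigma^*(\Delta)=\frac{2\Delta\,e^{-H\Delta}}{\log\kappa+\gamma+O(1/\kappa)}, \tag{10}$$

*where $\gamma$ is Euler's constant and the implied constant depends only on $\theta$.*

*Proof.* We have $\kappa=\sum_j\kappa_j$, where $\kappa_j=2\sinh(\Delta\operatorname{Re}\lambda_j)\cos(\Delta\operatorname{Im}\lambda_j)$ is bounded and comparable to $\Delta\operatorname{Re}\lambda_j$. This proves the first claim.

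Put $\psi=\varphi/D=\prod_j|1+tz_j|/|1+t/z_j|$. For $0\le t\le1$, we have $|1+t/z_j|^2-|1+tz_j|^2\ge2t\kappa_j$ and $|1+tz_j|\le2$. Therefore

$$\psi(t)\le\prod_j(1+t\kappa_j/2)^{-1/2}\le e^{-c\kappa t},$$

and $I=O(D/\kappa)$.

Cauchy's estimate, applied to the bound on $b'/b$, gives $\log\psi(t)=-\kappa t+O(\kappa t^2)$. Thus $|\psi(t)-e^{-\kappa t}|\le C\kappa t^2e^{-c\kappa t}$ on $[0,1]$. For $t\ge1$, both $\psi(t)$ and $e^{-\kappa t}$ are at most $e^{-c\kappa}$. Hence

$$\frac JD=\int_0^\infty\frac{1-e^{-\kappa t}}{t(1+t)}\,dt+O(1/\kappa).$$

The integral equals $\log\kappa+\gamma+e^\kappa\int_\kappa^\infty e^{-v}v^{-1}dv$, and its last term lies in $(0,1/\kappa)$. Apply (8). ∎

Formula (10) has a simple reading. Correcting one mistimed change of instruction requires later changes whose $\ell^2$ size is up to about $(\Sigma/2\Delta)e^{H\Delta}\log\kappa$ times the original change. The margin is the value of $\Sigma$ at which this factor reaches one.

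## VI. ACCELERATION AND VELOCITY GUIDANCE ON THE RING

Write $\Sigma_n^*$ for the margin of the ring with $n$ vehicles. From here on, constants may depend on the driver parameters and $\Delta$, but not on $n$.

Under velocity guidance, the feedback $u=-(\beta/\alpha)\tilde v_n$ produces a stable cascade, so the ring is stabilizable. The matrix $A$ is a rank-one perturbation of this cascade. By the determinant lemma, its unstable eigenvalues are the zeros of $1-L_n$ in $\operatorname{Re}s\ge0$, with multiplicity, where

$$L_n(s)=\frac{a_3}{s+a_2}\,G(s)^{n-1}.$$

The first factor has modulus at most $a_3/a_2<1$ in that half-plane. Hence $|G(\lambda)|>1$ at each unstable eigenvalue, and (1) gives

$$|\lambda|^2<\Omega. \tag{11}$$

### A. Cases with full margin

**Proposition 2.** *Under acceleration guidance, $\Sigma_n^*(\Delta)=\Delta$ for all $n$ and $\Delta$. The same holds under velocity guidance if $\Omega\le0$.*

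*Proof.* Under acceleration guidance, the followers form a stable cascade driven by $\tilde v_1$, so it suffices to make $\tilde v_1\to0$. Let $y_k=\tilde v_1(k\Delta)$ and $\delta_k=y_k-y_{k-1}$, and choose $u_k=-y_k/(4\Delta)$. For $k\ge1$,

$$y_{k+1}=\tfrac34y_k+\tfrac{\sigma_k}{4\Delta}\delta_k,\qquad \delta_{k+1}=-\tfrac14y_k+\tfrac{\sigma_k}{4\Delta}\delta_k.$$

Thus $\max\{|y_k|,2|\delta_k|\}$ is multiplied by at most $7/8$ at each step.

Under velocity guidance with $\Omega\le0$, (11) shows that $A$ is Hurwitz, so $u_k=0$ suffices. ∎

### B. Velocity guidance with string unstable drivers

For $\Delta<\pi/\omega_c$ and $0\le t\le1$, define

$$P_t(\omega)=\frac{1-t^2}{1+2t\cos\omega\Delta+t^2},\qquad E(t)=\frac\Delta\pi\int_0^{\omega_c}P_t(\omega)\log|G(i\omega)|\,d\omega,$$

and let $E^*=\max_{0\le t\le1}E(t)>0$.

**Lemma 2.** *Consider velocity guidance with $\Omega>0$.*

*(i) If $\Delta<\pi/\omega_c$, then uniformly in $t\in[0,1]$, as $n\to\infty$,*

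$$\log\varphi(t)=\frac\Delta\pi\int_0^{\omega_c}P_t(\omega)\log|L_n(i\omega)|\,d\omega+o(1).$$

*(ii) For all but finitely many $y\in(0,\omega_c)$, there is a point $s_0$ with $\operatorname{Im}s_0=y$ and $0<\operatorname{Re}s_0\le y$ with the following property. Each neighborhood $U$ of $s_0$ contains at least $c_Un$ eigenvalues for large $n$, where $c_U>0$.*

*Proof.* See Appendix B. ∎

**Proposition 3.** *Consider velocity guidance with $\Omega>0$, and let $n\to\infty$.*

*(a) For fixed $\Delta\le\pi/(2\omega_c)$,*

$$\Sigma_n^*(\Delta)=(1+o(1))\,\frac{2\Delta}{\log n}\exp\Big(-\frac\Delta\pi\int_0^{\omega_c}\log|L_n(i\omega)|\,d\omega\Big). \tag{12}$$

*More generally, (12) holds for any $\Delta<\pi/\omega_c$ such that $E(t)\le E(0)-ct$ on $[0,1]$ for some $c>0$.*

*(b) For fixed $\Delta<\pi/\omega_c$ and large $n$,*

$$\frac c{\log n}\,e^{-nE^*}\le\Sigma_n^*(\Delta)\le Cn\,e^{-nE^*}.$$

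*(c) For every fixed $\Delta>0$, $\Sigma_n^*(\Delta)\le e^{-cn}$ for large $n$. Moreover, each open interval in $(\pi/\omega_c,\infty)$ contains, for every large $n$, a hold length at which no policy tolerates even $\Sigma=0$.*

*Proof.* For $\Delta<\pi/\omega_c$, (11) gives Assumption 1 with $\theta=\omega_c\Delta$. Lemma 2(i) gives $\log\varphi(t)=nE(t)+O(1)$. Thus $M$ is comparable to $e^{nE^*}$ and $\chi$ is comparable to $n$.

By Lemma 1, $|\varphi'|\le CnM$ on $[0,1]$. Splitting the integral for $J$ at $1/n$ yields

$$J=D\log(n+1)-\int_{1/n}^\infty\frac{\varphi(t)}{t(1+t)}\,dt+O(M). \tag{13}$$

(a) If $\Delta\le\pi/(2\omega_c)$, then $P_t(\omega)\le1-\frac23t\cos\omega\Delta$ on $[0,\omega_c]$, so the condition on $E$ holds. Under that condition, $\varphi(t)\le CDe^{-cnt}$ on $[0,1]$. Hence $I=O(D/n)$, and (13) gives $J=D(\log n+O(1))$. Now use (8), together with Lemma 2(i) at $t=0$.

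(b) Equation (13) gives $|J|\le CM\log n$, and (4) gives $M/(Cn)\le I\le M$. Apply (8).

(c) Use Lemma 2(ii) with $y<1/(2\Delta)$. The real parts of the unstable eigenvalues with $|\lambda|\Delta\le1$ then sum to at least $cn$. The last statement of Proposition 1 and the bound $\sqrt D\le CI$ give the first claim.

For the second claim, choose $y$ with $\pi/y$ in the given interval. For large $n$, there is an eigenvalue $\lambda$ with positive real part such that $\Delta=\pi/\operatorname{Im}\lambda$ lies in that interval. This is a pathological sampling period in the sense of [17].

Explicitly, the real and imaginary parts of a left eigenvector of $\bar A$ for $\lambda$ span a plane, on which $e^{\bar A\Delta}$ acts as $-e^{\Delta\operatorname{Re}\lambda}$. Some nonzero row vector $v$ in this plane satisfies $v\bar B=0$. With zero delays, $vw_{k+1}=-e^{\Delta\operatorname{Re}\lambda}vw_k$ under every policy. ∎

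The maximum in $E^*$ is needed. On $[0,\omega_c]$, (1) gives

$$1-|G(i\omega)|^{-2}=\omega(\omega_c-\omega)\cdot\frac{\omega(\omega_c+\omega)}{a_1^2+a_3^2\omega^2}.$$

The first factor is symmetric about $\omega_c/2$, and the second is increasing if $a_3\omega_c\le a_1$. In that case, pairing $\omega$ with $\omega_c-\omega$ shows that

$$E'(0)=-\frac{2\Delta}\pi\int_0^{\omega_c}\cos(\omega\Delta)\log|G(i\omega)|\,d\omega>0$$

for $\Delta$ close to $\pi/\omega_c$. The margin is then exponentially smaller than $e^{-H\Delta}$, so the sum of the unstable poles no longer determines it.

## VII. NUMERICAL ILLUSTRATION

The following rounded values play no part in the proofs. The default drivers of [2] have $\alpha=0.6$, $\beta=0.9$ and $a_1=0.3\pi$, so $\omega_c\approx0.667\ \mathrm{s}^{-1}$. Proposition 3(a) then covers at least $\Delta\le2.35$ s, and part (b) covers hold lengths up to about $4.71$ s. These drivers also satisfy $a_3\omega_c\le a_1$.

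Quadrature gives $E(0)/\Delta\approx2.75\times10^{-3}\ \mathrm{s}^{-1}$. At $\Delta=2$ s, the exponential factor in (12) therefore halves with every $126$ additional vehicles.

The obstruction is absent at the default size $n=20$ of [2]. There, $\max_\omega|G(i\omega)|<1.025$ gives $|L_n|<1$ in the right half-plane, and a constant velocity instruction already stabilizes the linearized ring.

## VIII. CONCLUSION

On a long linearized ring of string unstable drivers, the form of the instruction decides whether variable reaction times can be tolerated. Acceleration guidance tolerates any delay bound below the hold length. At a fixed hold length, velocity guidance requires exponentially precise timing. For $\Delta\le\pi/(2\omega_c)$, no nonlinear or adaptive policy improves on static linear feedback even in the leading constant.

Several questions remain. We have not determined the leading constant when $E$ has an interior maximum, nor the exponent for $\Delta\ge\pi/\omega_c$. The results concern convergence of the linearized system, and they do not bound transients or exclude collisions. It would also be useful to know how additional guided vehicles change the margin.

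## APPENDIX

### A. Proof of Lemma 1

Constants in this proof depend only on $\theta$.

*Growth of $b$.* The zeros and poles of $b$ lie in the compact set $\{e^\mu:|\mu|\le\theta\}$, which is disjoint from $(-\infty,0]$. Also,

$$\frac{b'(z)}{b(z)}=\sum_j\frac{1-|z_j|^2}{(z-z_j)(1-\bar z_jz)},\qquad \sum_j(1-|z_j|^2)\le2\chi.$$

This proves $|b'/b|\le C\chi$ near $[-1,0]$. Hence $\varphi\ge cM$ on a subinterval of $[0,1]$ of length $1/(2+2\chi)$ adjacent to a maximizer, so $M\le C(1+\chi)I$. Since $e^\chi\le M$, we obtain $\sqrt D\le CI$, which completes (4). Using $(1+\chi)^4\le C\sqrt D$, we further obtain

$$(1+\chi)M\le CI^{3/2}. \tag{14}$$

*Construction.* For $t>0$, define

$$k_t(z)=\frac1{1+t}-\frac1{z+t},\qquad \nu(t)=\frac{D-\varphi(t)}{t(1+t)},$$

$$r_t(z)=k_t(z)\big(1-\varphi(t)b(z)\big),\qquad q_t=r_t+\nu(t)b.$$

The singularity at $z=-t$ is removable, so $d\,q_t$ is a real polynomial of degree at most $N$. Substitution gives $q_t(0)=0$. Thus $q_t\in z\mathcal K$, and $q_t$ agrees with $k_t$ at the zeros of $b$, with multiplicity.

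Put $W_\tau(t)=t^\tau\sin(\pi\tau)/\pi$. The beta integral gives the classical representation

$$z^\tau-1=\int_0^\infty W_\tau(t)k_t(z)\,dt,\qquad |\tau|<1,\quad z\notin(-\infty,0].$$

We therefore set

$$f_\tau=\int_0^\infty W_\tau(t)q_t\,dt,\qquad F=\int_0^\infty q_t\,dt=Jb+\int_0^\infty r_t\,dt.$$

By (15) below, these integrals converge absolutely in a finite-dimensional space of rational functions. The interpolation property follows.

*Bounds on the integrands.* Since $|b(-1)|=1$, there is $\eta=\eta(\theta)>0$ such that $1/b$ is analytic and bounded by $\sqrt D$ on $|z+1|\le3\eta$. On the unit circle,

$$|r_t(z)|=\frac{|z-1|}{1+t}\cdot\frac{|1/b(z)-1/b(-t)|}{|z+t|}.$$

If $|z+t|\ge\eta$, then $|z+t|\ge c(1+t)$, and the last numerator is at most $1+\varphi(t)$. Otherwise, both $z$ and $-t$ lie within $2\eta$ of $-1$, and Cauchy's estimate bounds the last quotient by $\sqrt D/\eta$. In both cases,

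$$\|r_t\|_\infty\le C\,\frac{\sqrt D+\varphi(t)}{(1+t)^2}.$$

By (4), $\|F-Jb\|_\infty\le CI$. This proves all of (5) except $\|F\|_2\ge I-4$.

Next, $|\varphi'|\le C\chi M$ on $[0,1]$, so $|\nu(t)|\le C(1+\chi)M/(1+t)^2$ for all $t>0$. With (14),

$$\|q_t\|_\infty\le\frac{CI^{3/2}}{(1+t)^2}. \tag{15}$$

*Dependence on the delay.* For $|\tau|\le1/2$,

$$|W_\tau(t)-\tau|\le C\tau^2(t^{3/4}+t^{-3/4}).$$

Integrating against (15) proves (6). For (7), write

$$\sum_kc_kz^kf_{\tau_k}=F\sum_k\tau_kc_kz^k+\int_0^\infty q_t\sum_k\big(W_{\tau_k}(t)-\tau_k\big)c_kz^k\,dt.$$

Apply Parseval's identity to both sums on the right, and then use the same two bounds.

*The remaining lower bound.* The functional $\Lambda(f)=\frac1{2\pi i}\oint_{|z|=1}(f/b)\,dz$ satisfies $|\Lambda(f)|\le\|f\|_2$ and $\Lambda(b)=0$. For $t\ne1$, the residue theorem gives

$$\Lambda(q_t)=\Lambda(k_t)+\varphi(t)\mathbf 1_{t<1}.$$

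Finally, $\|k_t\|_2\le2(1+t)^{-1}|1-t^2|^{-1/2}$, and this bound has integral $4$ over $(0,\infty)$. Hence $\|F\|_2\ge|\Lambda(F)|\ge I-4$. ∎

### B. Proof of Lemma 2

(i) We have $\log\varphi(t)=\sum_jh_t(\lambda_j)$, where

$$h_t(s)=\log|1+te^{-s\Delta}|-\log|t+e^{-s\Delta}|.$$

This function is harmonic on $|\operatorname{Im}s|<\pi/\Delta$ and vanishes on the imaginary axis. Its derivative with respect to $\operatorname{Re}s$ at $i\omega$ is $\Delta P_t(\omega)$.

Fix $r\in(\omega_c,\pi/\Delta)$. By (11), the right half-disc of radius $r$ contains every unstable eigenvalue. Apply Green's identity there to $h_t$ and $\log|1-L_n|$. Any zeros on the imaginary axis can be avoided by small indentations, whose contributions vanish in the limit because $h_t=0$ on the axis.

On the arc, $|G|<1$ by (1), so $\log|1-L_n|$ and its gradient tend to zero uniformly. Using conjugation symmetry, we obtain, uniformly in $t\in[0,1]$,

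$$\log\varphi(t)=\frac\Delta\pi\int_0^rP_t(\omega)\log|1-L_n(i\omega)|\,d\omega+o(1).$$

The kernel $P_t$ is uniformly bounded on $[0,r]$. On $(\omega_c,r]$ we have $|L_n|\le a_3/a_2<1$ and $L_n\to0$, so this part of the integral tends to zero. It remains to show that $\log|1-1/L_n(i\omega)|\to0$ in $L^1(0,\omega_c)$.

These functions tend to zero pointwise and are uniformly bounded above. They are bounded below by $\log|\sin\vartheta_n|$, where $\vartheta_n$ is a continuous argument of $L_n(i\omega)$. On $[0,\omega_c]$,

$$\frac d{d\omega}\arg G(i\omega)=\frac{a_1a_3-a_2(a_1+\omega^2)|G(i\omega)|^2}{a_1^2+a_3^2\omega^2}<0,$$

because $|G|\ge1$ and $a_2>a_3$. Thus $cn\le-\vartheta_n'\le Cn$ for large $n$. A change of variables shows that $\log|\sin\vartheta_n|$ is bounded in $L^2(0,\omega_c)$. Vitali's theorem now gives the $L^1$ convergence.

(ii) Since $|G(iy)|>1$ and $G(\infty)=0$, there is $s_0=\varrho+iy$ with $\varrho>0$ and $|G(s_0)|=1$. By (1), $4a_1\varrho^2\le\Omega(\varrho^2+y^2)$. Since $\Omega<2a_1$, it follows that $\varrho\le y$.

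Apart from finitely many $y$, we have $G'(s_0)\ne0$. Then $\zeta=\log G(s)$ is a local coordinate at $s_0$, whose value $\zeta_0$ at $s_0$ is purely imaginary. For an integer $m$, any solution of

$$\zeta=\frac1{n-1}\Big(2\pi im-\log\frac{a_3}{s(\zeta)+a_2}\Big)$$

gives a zero of $1-L_n$.

Fix a small $\delta>0$. For large $n$, the right side is a contraction of the disc $|\zeta-\zeta_0|\le\delta$ into itself whenever $|2\pi im/(n-1)-\zeta_0|\le\delta/2$. The number of such integers is at least a positive multiple of $n$, and distinct integers give distinct solutions. ∎
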